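\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\HH}{\mathcal H}
\newcommand{\LL}{\mathcal L}
\newcommand{\PP}{\mathcal P}
\newcommand{\KK}{\mathcal K}
\newcommand{\Sc}{\mathcal S}
\newcommand{\E}{\mathbb E}
\newcommand{\y}{\tilde y}
\newcommand{\eps}{\varepsilon}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Sharp Bounds on Positive Responses in Non-Adaptive Group Testing with Polynomially Many Elements and Few Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In {\em non-adaptive group testing} one must identify up to $d$ defectives among $n$ elements by $t$ pooled tests chosen in advance. De Bonis studied how many ``yes'' responses such an algorithm must admit in the worst case. We determine the exact leading constant of this number in a range where the number of tests is close to its optimal order. Let $d\to\infty$ and $n=d^{\alpha+o(1)}$, where $\alpha>2$ is fixed and not an integer, and put $\ell=\lfloor\alpha\rfloor$. If $(1+\delta)\ell^2d^2\le t\le d^{2+o(1)}$ for a fixed $\delta>0$, then the minimum number of ``yes'' responses is
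\[\bigl(\ell^2(1-e^{-1/\ell})+o(1)\bigr)d^2 .\]
The lower bound holds for all error-free non-adaptive algorithms. The upper bound comes from a random subfamily of the Kautz--Singleton family, in which {\em every} $d$ members have a union asymptotically no larger than that of $d$ random members. We also give a range of larger $n$ in which the constant is exactly $\ell$.
\end{abstract}

\section{Introduction}

{\em Group testing}, introduced by Dorfman \cite{dor}, is the problem of finding the defective elements of a set by testing subsets, called {\em pools}. The response to a test is ``yes'' exactly when the pool contains a defective. We consider algorithms that find up to $d$ defectives among $n$ elements without error and that are {\em non-adaptive}, meaning that all $t$ pools are fixed beforehand.

The classical goal is to minimize $t$. When $n$ is polynomial in $d$, the construction of Kautz and Singleton \cite{ks} uses $O(d^2)$ tests, and this order is necessary for any saving over individual testing. For cover-free families, Huang and Liu \cite{hl} and Hu and Zhang \cite{hz} recently proved the precise forms of the latter statement conjectured by Erd\H os, Frankl and F\"uredi \cite{eff}.

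De Bonis \cite{db} studied a second cost, the number of positive responses. It matters when a positive pool damages the equipment or endangers its operator. For adaptive algorithms, Damaschke \cite{dam} obtained a constant factor that is optimal in the limit. For non-adaptive algorithms, let $\y=\y(d,n,t)$ be the least possible worst-case number of positive responses with at most $t$ tests. The bounds of \cite{db} are
\[\y=\Omega\left(\frac{d^2\log n}{\log(etd^2/\y)}\right)\qquad\mbox{and}\qquad \y=O\left(\frac{d^2\log n}{\log(et/\y)}\right).\]

A simple way to limit the positive responses is to put every element in at most $w$ pools, so that at most $dw$ pools are positive. Such designs were studied by Frankl and F\"uredi \cite{ff} and by Inan, Kairouz and \"Ozg\"ur \cite{iko}, and the explicit construction of \cite{db} is of this kind. However, a lower bound on $w$ does not give a lower bound of $dw$ on $\y$, since defectives may share pools. In this paper we show that a design can force this sharing and gain a constant factor. When $n$ is polynomial in $d$ and the tests are few, we find exactly how much can be gained.

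\subsection{Summary of results}

Throughout, $\ell\ge2$ is a fixed integer, $0<\delta<1$ is fixed, $d\to\infty$, and $A\ll B$ means $A/B\to0$. We put
\[c_\ell=\ell^2(1-e^{-1/\ell}),\qquad\mbox{so that}\qquad \ell-\tfrac12<c_\ell<\ell .\]
Our main result, Theorem \ref{thm:main}, states that for $t\ge(1+\delta)\ell^2d^2$,
\[
\frac{\y(d,n,t)}{d^2}\longrightarrow
\begin{cases}
c_\ell&\mbox{if } (t/d)^\ell\ll n\ll d^{\ell+1},\\[2pt]
\ell&\mbox{if } d\,(t/d)^\ell\ll n\le\bigl((1-\delta)t/(\ell d)\bigr)^{\ell+1}.
\end{cases}
\]
For example, if $d^2\ll n\ll d^3$ and $(4+\delta)d^2\le t\ll d\sqrt n$, the constant is $4(1-e^{-1/2})=1.5738\ldots$. For $n=d^\alpha$, with $\ell<\alpha<\ell+1$, and $t=O(d^2)$ in the above range, Theorem 6 of \cite{db} gives the lower bound $(\alpha-2)/8$ on the constant, and \cite{ks} gives the upper bound $\ell$. We replace both by $c_\ell$.

Between the two displayed ranges we show that the ratio lies asymptotically in $[c_\ell,\ell]$, but we do not determine it. Our results do not address the logarithmic gap in \cite{db} for $n$ superpolynomial in $d$.

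The lower bound rests on a covering lemma. Roughly, if the members of a family that pass through a few common points have small unions, then some member can be covered by few others. The closest earlier statement we know is Lemma 2.2 of \cite{hz}, which bounds the covering number of a family by $(\sum_x1/p_x)^{1/2}$ when a random member contains each point $x$ with probability $p_x>0$. In our setting each covering set may also be required to contain several prescribed points, and its distribution depends on them. We handle this by a fixed point argument and Pippenger's covering theorem.

The upper bound follows from a sparsification theorem for families with bounded intersections. Its proof uses fingerprints and containers, in the manner of \cite{bms,st}. The containers are computed by means of the unseen-species estimator of Orlitsky, Suresh and Wu \cite{osw}.

In Section \ref{sec:cover} we recall the connection with cover-free families. We prove the lower bound in Section \ref{sec:neg} and the upper bound in Section \ref{sec:pos}, and we translate them to group testing in Section \ref{sec:main}. In Section \ref{sec:explicit} we give an explicit construction showing that the condition $n\gg d(t/d)^\ell$ cannot be relaxed to $n=\Omega(d(t/d)^\ell)$, even with many more than $d^2$ tests.

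\section{Cover-free families and group testing}\label{sec:cover}

A non-adaptive algorithm is described by a family $\F=\{F_1,\ldots,F_n\}$ of subsets of $[t]=\{1,\ldots,t\}$, where $F_j$ lists the tests containing element $j$. The positive tests form the union of the members associated with the defectives. The algorithm is correct if and only if $\F$ is $\bar d$-{\em separable}, that is, distinct subfamilies of at most $d$ members have distinct unions. A family is $d$-{\em cover free} if no member lies in the union of at most $d$ others.

As in \cite{db}, the prefix $\cup_{\le s}$ means that any $d$ or fewer members have a union of size at most $s$. Thus $\y(d,n,t)$ is the least $s$ for which a $\cup_{\le s}$ $\bar d$-separable family of size $n$ on $[t]$ exists. It is standard \cite{ks,db} that
\begin{equation}\label{eq:impl}
\cup_{\le s}\ d\mbox{-cover free}\ \Longrightarrow\ \cup_{\le s}\ \bar d\mbox{-separable}\ \Longrightarrow\ \cup_{\le s}\ (d-1)\mbox{-cover free}.
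\end{equation}

Let $q$ be a prime and $\ell<w\le q$. The Kautz--Singleton family $\A(q,w)$ consists of the graphs of the polynomials of degree at most $\ell$ over $\mathbb F_q$, restricted to $w$ fixed arguments. It has $q^{\ell+1}$ members of size $w$ on $wq$ points, and two members share at most $\ell$ points. Hence it is $\cup_{\le dw}$ $d$-cover free when $w>\ell d$.

\section{Non-adaptive group testing}

\subsection{Negative result}\label{sec:neg}

We use the functions
\[\chi(\lambda)=\int_0^1e^{-u\lambda}\,du=\frac{1-e^{-\lambda}}{\lambda},\qquad \Psi(\tau)=\tau\chi(1/\tau)=\tau^2(1-e^{-1/\tau}).\]
On $[0,\infty)$ the function $\chi$ is convex and decreasing, with $\chi(0)=1$, $|\chi'|\le1$ and $e^{-\lambda}\le\chi(\lambda)\le1/\lambda$. The derivative $\Psi'(\tau)=\int_0^1(1+u/\tau)e^{-u/\tau}du$ is increasing and less than $1$.

Note that $\Psi(\ell)=c_\ell$. Put $a=\Psi'(\ell)$ and $b=a\ell-c_\ell$, so that $a\tau-b$ is the tangent to $\Psi$ at $\ell$. By convexity, both $a$ and the zero $b/a$ of this tangent increase with $\ell$. For $\ell=2$ we have $a=4-5e^{-1/2}=0.967\ldots$ and $b=4-6e^{-1/2}=0.360\ldots$, so $b/a>0.372$. Therefore
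\begin{equation}\label{eq:tangent}
\Psi(\tau)\ge a\tau-b,\qquad \tfrac12<a<1,\qquad a/e<b .
\end{equation}

Our first lemma uses Harris' inequality \cite{harris}: increasing events determined by independent Bernoulli variables are positively correlated. This inequality was used for two-stage group testing in \cite{mt}.

\begin{lemma}\label{lem:arrivals}
Let $\mu$ be a measure of total mass $D$ on the subsets of a finite set $V$, and let $\lambda_x=\mu\{X:x\in X\}$. Let subsets arrive during the time interval $[0,1]$ as a Poisson process with rate $\mu$. Let $I$ be the expected number of arrivals not contained in the union of the earlier ones, and let $N=\sum_xe^{-\lambda_x}$. Then
\[a(N+I)\le\sum_{x\in V}\chi(\lambda_x)+bD .\]
\end{lemma}

\begin{proof}
A point with $\lambda_x=0$ contributes $a$ to the left side and $1$ to the right side, so we may assume there is none. Put $\tau_x=1/\lambda_x$ and $p_x=p_x(u)=e^{-u/\tau_x}$. For $X\subseteq V$ define
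\[J(X)=\int_0^1\Bigl(1-\prod_{x\in X}(1-p_x)\Bigr)du+\sum_{x\in X}\tau_xe^{-1/\tau_x},\qquad S(X)=\sum_{x\in X}\Psi(\tau_x).\]
By Harris' inequality, the arrivals before time $u$ cover $X$ with probability at least $\prod_{x\in X}(1-p_x)$. Hence $N+I\le\int J\,d\mu$. Also $\int S\,d\mu=\sum_x\chi(\lambda_x)$. So it suffices to prove $aJ\le S+b$ for every $X$.

Since $\Psi(\tau)-\tau e^{-1/\tau}=\int_0^1ue^{-u/\tau}du$, we have
\[J-S=\int_0^1\Bigl(1-\prod_{x\in X}(1-p_x)-u\sum_{x\in X}p_x\Bigr)du .\]
Let $\tau$ be the largest of $1$ and the numbers $\tau_x$, $x\in X$, and let $p=e^{-u/\tau}$. Then $p_x\le p$ and $1-p\le u$. The integrand is affine in each $p_x$, so its maximum on $[0,p]^X$ is $1-(1-p)^j-ujp$ for some integer $j\ge0$. Passing from $j$ to $j+1$ changes this value by $p((1-p)^j-u)$, which is nonpositive for $j\ge1$. The maximum is thus $(1-u)p$, and
\[J-S\le\int_0^1(1-u)e^{-u/\tau}du=\tau-\Psi(\tau).\]
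If $\tau=1$, this gives $aJ\le S+a/e\le S+b$. Otherwise $\Psi(\tau)$ is one of the terms of $S$, and (\ref{eq:tangent}) gives $aJ\le(S-\Psi(\tau))+a\tau\le S+b$.
\end{proof}

A {\em fractional cover} of a hypergraph is a nonnegative weighting of its edges in which every vertex lies in edges of total weight at least $1$. We need Pippenger's theorem in the following fractional form.

\begin{theorem}[see \cite{kahn,kk}]\label{thm:pip}
For all $k$ and $\eps>0$ there is $\gamma>0$ with the following property. Let $f$ be a fractional cover of a hypergraph whose edges have size at most $k$. If any two distinct vertices lie together in edges of total weight at most $\gamma$, then the vertices can be covered by at most $(1+\eps)\sum_Tf(T)$ edges.
\end{theorem}

In the rest of this subsection, $(m,c)$ is either $(\ell-1,c_\ell)$ or $(\ell,\ell)$. The next lemma is the core of the lower bound.

\begin{lemma}\label{lem:cover}
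Let $D\to\infty$ and $|V|=O(D)$. Let $\HH$ be a family of subsets of $V$ that contains all singletons and is closed under taking subsets. Suppose that
\begin{itemize}
\item[(i)] all but $o(D^\ell)$ of the $\ell$-subsets of $V$ belong to $\HH$;
\item[(ii)] for all but $o(D^m)$ of the $m$-subsets $Q$ of $V$ there is a random set $X_Q\subseteq V\setminus Q$ such that $Q\cup X_Q\in\HH$ always holds and
\[\sum_{x\in V}\chi\bigl(D\Pr\{x\in X_Q\}\bigr)\le cD .\]
\end{itemize}
Then $V$ is the union of at most $(1+o(1))D$ members of $\HH$.
\end{lemma}

\begin{proof}
The plan is to cover part of $V$ by the random sets $X_Q$ and to place the sets $Q$ on the points left over.

Fix $0<\eps<1$. It suffices to find a cover of size $(1+6\eps+o(1))D$ along some subsequence of any given sequence of instances. Implied constants may depend on $\eps$ and on the other constants fixed below. Let $|V|\le WD$ with $W\ge1$ constant, and put $K=\lceil W/\eps\rceil$ and $k=K+\ell$.

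\medskip\noindent{\em Step 1: truncation.}
While $V$ contains a member of $\HH$ of size greater than $K$, put that member in the cover and delete its points. This uses at most $\eps D$ sets. Restrict $\HH$ and the sets $X_Q$ to the remaining points, which we still call $V$. The hypotheses persist, and all members now have size at most $K$. If $|V|\le\eps D$ we finish with singletons, so assume $|V|>\eps D$.

Whenever $D\Pr\{x\in X_Q\}>K$, delete $x$ from $X_Q$ with the probability that makes this quantity equal to $K$. The sum in (ii) grows by at most $|V|/K\le\eps D$.

\medskip\noindent{\em Step 2: a fixed point.}
Call a tuple $Q\in V^m$ {\em regular} if its entries are distinct and form a set to which (ii) applies. For other tuples put $X_Q=\emptyset$. Given a probability vector $\pi$ on $V$, draw the entries of $Q$ independently from $\pi$, and let $\mu$ be $D$ times the distribution of $(Q,X)=(Q,X_Q)$. Put
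\[\lambda_x=\mu\{x\in X\},\qquad \lambda_{xz}=\mu\{x,z\in X\}\quad(x\ne z),\qquad N=\sum_xe^{-\lambda_x}.\]
These depend continuously on $\pi$. By Brouwer's theorem we can choose $\pi$ so that
\[\pi_x=e^{-\lambda_x}/N\qquad\mbox{for all }x\in V.\]
Since $\lambda_x\le K$ and $|V|>\eps D$, we have $\pi_x=O(1/D)$. Hence $Q$ is regular with probability $1-o(1)$. By the convexity of $\chi$, for large $D$,
\begin{equation}\label{eq:value}
N\le\sum_x\chi(\lambda_x)\le(c+2\eps)D .
\end{equation}

\medskip\noindent{\em Step 3: weights.}
Let pairs $(Q,X)$ arrive during $[0,1]$ as a Poisson process with rate $\mu$. The {\em fresh part} $Y$ of an arrival is the set of points of its $X$ that lie in no earlier $X$. A point is {\em left over} if it lies in no $X$; for $x$ this has probability $e^{-\lambda_x}$. Let $I$ be the expected number of arrivals with $Y\ne\emptyset$. We assign weights to {\em pieces} $(R,Y)$, where $R$ is a tuple of at most $\ell$ points and $Y$ is a set.

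If $N\le mD$, each arrival produces a piece $(R,Y)$, where $R$ is obtained by keeping each entry of $Q$ independently with probability $N/(mD)$. The weight of a piece is the expected number of times it is produced. The total weight is $D$. Counting multiplicities, $x$ occurs in the tuples $R$ with weight $N\pi_x=e^{-\lambda_x}$.

If $N>mD$, only arrivals with $Y\ne\emptyset$ produce a piece, namely $(Q,Y)$, and weights are again expected numbers. Their total is $I$, and $x$ occurs in the tuples with some weight $r_x\le mD\pi_x\le e^{-\lambda_x}$. Put $\sigma_x=e^{-\lambda_x}-r_x+\eps/W$ and $\sigma=\sum_x\sigma_x$. Then $\sigma=\Theta(D)$ and $\sigma\le N-mI+\eps D$. For each $R=(x_1,\ldots,x_\ell)\in V^\ell$, add the piece $(R,\emptyset)$ with weight
\[\frac\sigma\ell\prod_{i=1}^\ell\frac{\sigma_{x_i}}{\sigma}=O(D^{1-\ell}).\]
The point $x$ occurs in the added pieces with weight $\sigma_x$. The total weight is now at most $(N+(\ell-m)I)/\ell+\eps D$. For $m=\ell$ this is at most $(1+3\eps)D$ by (\ref{eq:value}). For $m=\ell-1$, Lemma \ref{lem:arrivals} and (\ref{eq:value}) give $a(N+I)\le(a\ell+2\eps)D$, and the same bound follows because $a\ell>1$.

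In both cases the following properties hold.
\begin{itemize}
\item[(P1)] The total weight is at most $(1+3\eps)D$.
\item[(P2)] For $Y\neq\emptyset$, the pieces with second component $Y$ have total weight equal to the probability that $Y$ is a fresh part.
\item[(P3)] Counting multiplicities, $x$ occurs in the tuples $R$ with weight between $e^{-\lambda_x}$ and $2$.
\item[(P4)] For $x\ne z$, the pieces with $x,z\in Y$ have weight at most $\lambda_{xz}$, and those with $x\in R$ and $z\in R\cup Y$ have weight $O(1/D)$.
\item[(P5)] Except for weight $o(D)$, the pieces are {\em proper}: the entries of $R$ are distinct and outside $Y$, and $R\cup Y\in\HH$.
\end{itemize}
For (P4), note that $\mu\{x\in Q,\,z\in X\}\le m\pi_xK$ and $\mu\{x,z\in Q\}\le m^2D\pi_x\pi_z$. Property (P5) follows from (i) and the fact that $Q$ is regular with probability $1-o(1)$.

\medskip\noindent{\em Step 4: blocks.}
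Some $\lambda_{xz}$ may be large, so we group points together before applying Theorem \ref{thm:pip}. We have $\sum_{\{x,z\}}\lambda_{xz}\le K^2D$. Pass to a subsequence along which $D^{-1}\sum_{\lambda_{xz}>1/j}\lambda_{xz}$ converges for every positive integer $j$. The limits are bounded and nondecreasing in $j$. Hence there are a constant $\eta>0$ and a sequence $\eta'\to0$ such that the {\em intermediate} pairs, those with $\eta'<\lambda_{xz}\le\eta$, satisfy $\sum\lambda_{xz}\le\eps D/k$.

Let $\Gamma$ be the graph of the pairs with $\lambda_{xz}>\eta$. Its degrees are at most $K^2/\eta$, since $\sum_z\lambda_{xz}\le K\lambda_x$. A {\em block} is a nonempty member of $\HH$ that is connected in $\Gamma$. Each point lies in $O(1)$ blocks, so there are $O(D)$ blocks. The components in $\Gamma$ of the fresh parts, together with the singletons of the points left over, form a random partition $\PP$ of $V$ into blocks. Put $p_C=\Pr\{C\in\PP\}$.

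Regard a piece as a list of at most $k$ blocks: the components of $Y$ and the singletons of $R$. By (P2) and (P3), each block $C$ occurs with weight between $p_C$ and $3$, and with weight exactly $p_C$ if $|C|>1$. Choose a constant $0<\zeta<e^{-K}$ such that $\zeta$ times the number of blocks is at most $\eps D/k$. Call $C$ {\em rare} if $p_C<\zeta$. No singleton is rare.

Discard the improper pieces, those whose $Y$ contains an intermediate pair, and those containing a rare block. The discarded weight is at most $2\eps D/k+o(D)$. In a remaining piece, points $x,z$ in different components of $Y$ have $\lambda_{xz}\le\eta'$. So by (P4), two distinct blocks occur together with weight at most $\eta'+O(1/D)$. Write this bound as $\gamma^2$, where $\gamma\to0$.

Let $A_C$ be the set of pairs $(Q,X)$ such that $X$ contains a point of $C$ or a neighbour in $\Gamma$ of such a point. The event $C\in\PP$ is determined by the arrivals in $A_C$, since it depends only on which arrival, if any, first covers each of these points. We have $\mu(A_C)=O(1)$, and each pair $(Q,X)$ lies in $O(1)$ of the sets $A_C$. Thus $\sum_{C'}\mu(A_C\cap A_{C'})=O(1)$. Call $C,C'$ {\em close} if $C=C'$ or $\mu(A_C\cap A_{C'})>\gamma$. Each block is close to $O(1/\gamma)$ blocks. If no two of $C_1,\ldots,C_j$ are close and $j\le2k$, then
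\begin{equation}\label{eq:indep}
\Pr\{C_1,\ldots,C_j\in\PP\}=p_{C_1}\cdots p_{C_j}+O(\gamma).
\end{equation}
Indeed, the events become independent if we ignore the arrivals in the pairwise intersections of the $A_{C_i}$, and with probability $1-O(\gamma)$ there are no such arrivals.

Discard also the pieces containing two distinct close blocks. Their weight is $O(D\gamma^{-1}\gamma^2)=o(D)$. View the remaining pieces as sets $T$ of blocks with weights $\omega(T)$, and put $\omega(C)=\sum_{T\ni C}\omega(T)$. Since each discarded piece lists at most $k$ blocks,
\begin{equation}\label{eq:deficit}
\sum_C(p_C-\omega(C))^+\le2\eps D+o(D).
\end{equation}

\medskip\noindent{\em Step 5: rounding.}
For $C$ not rare, let $\xi_C$ be $1/p_C$ if $C\in\PP$ and $0$ otherwise. Put
\[f(T)=\omega(T)\prod_{C\in T}\xi_C,\qquad f(C)=\sum_{T\ni C}f(T).\]
Then $f$ is supported on subsets of $\PP$, and $\E f(T)=(1+O(\gamma))\omega(T)$ by (\ref{eq:indep}).

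Fix a block $C$ that is not rare, and fix $T\ni C$. The sets $T'\ni C$ in which some block other than $C$ is close to a block of $T$ have total weight $O(\gamma^{-1}\gamma^2)=O(\gamma)$. For every other $T'\ni C$ we have $T\cap T'=\{C\}$, and (\ref{eq:indep}) applies to $T\cup T'$. The variables $\xi$ are bounded and $\xi_C^2=\xi_C/p_C$, so uniformly in $C$,
\[\E f(C)^2=\frac{\omega(C)^2}{p_C}+O(\gamma),\qquad \E[f(C)\xi_C]=\frac{\omega(C)}{p_C}+O(\gamma),\qquad \E\xi_C^2=\frac1{p_C}.\]
It follows that $\E(f(C)-\omega(C)\xi_C)^2=O(\gamma)$, and hence
\[\E\bigl[\mathbf 1_{C\in\PP}\,(1-f(C))^+\bigr]\le(p_C-\omega(C))^++o(1).\]
This also holds for rare blocks, where $f(C)=\omega(C)=0$.

For each $C\in\PP$ add the edge $\{C\}$ with weight $(1-f(C))^+$. We obtain a fractional cover of the vertex set $\PP$. By (P1) and (\ref{eq:deficit}), its total weight is at most $(1+5\eps+o(1))D$ for some outcome of the process. Two distinct blocks lie together in edges of weight at most $\gamma^2\zeta^{-k}=o(1)$. By Theorem \ref{thm:pip}, $\PP$ can be covered by $(1+5\eps+o(1))D$ edges. The blocks of each edge have their union in $\HH$. Adding the sets of Step 1 completes the proof.
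\end{proof}

We now apply Lemma \ref{lem:cover} to one member of a cover-free family. The removal of large members follows \cite{db}, and counting the subsets that belong to only one member is the method of \cite{eff,ff}.

\begin{theorem}\label{thm:lower}
Fix $\ell\ge2$ and let $d\to\infty$. Let $\F$ be a $\cup_{\le s}$ $d$-cover free family of size $n$ on $[t]$, where $t\ge d^2$.
\begin{itemize}
\item[(a)] If $n\gg(t/d)^\ell$, then $s\ge(c_\ell-o(1))d^2$.
\item[(b)] If $n\gg d(t/d)^\ell$, then $s\ge(\ell-o(1))d^2$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $(m,c)=(\ell-1,c_\ell)$ in (a) and $(m,c)=(\ell,\ell)$ in (b). Since $t/d\ge d$, in both cases
\[n\gg(t/d)^\ell\qquad\mbox{and}\qquad n\gg d(t/d)^m\ge t .\]
Suppose that $s\le(1-\eps)^3cd^2$ along a subsequence, for a fixed $0<\eps<1$. Put $D=\lceil(1-\eps)d\rceil$, so that $s\le(1-\eps)cD^2$.

As long as possible, choose a member with more than $2\ell d/\eps$ points outside the union of the members already chosen. Since $s\le\ell d^2$, at most $\eps d/2$ members are chosen. Remove them, and delete their points from all other members. The resulting sets have size $O(D)$, and none is covered by $(1-\eps/2)d$ or fewer of the others. In particular they are distinct. Next, repeatedly discard a set having a point that lies in no other remaining set. At most $t$ sets are discarded, so the remaining family $\F'$ has $(1-o(1))n$ members.

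Choose $M\to\infty$ so slowly that $Md(t/d)^m\ll n$. Fix an $m$-set $Q$, and let $\LL$ initially consist of the members of $\F'$ containing $Q$. Suppose $|\LL|\ge MD$, and let $p_x$ be the fraction of members of $\LL$ that contain $x$. The expected size of the union of $D$ independent uniform members of $\LL$ is at most $s$, so
\[s\ge\sum_x\bigl(1-(1-p_x)^D\bigr)\ge\sum_x(1-e^{-Dp_x})=\frac D{|\LL|}\sum_{F\in\LL}\sum_{x\in F}\chi(Dp_x).\]
Hence some $F\in\LL$ has $\sum_{x\in F}\chi(Dp_x)\le s/D$. Draw $F'$ uniformly from $\LL$. Put $X_Q=(F\cap F')\setminus Q$ if $F'\ne F$, and $X_Q=\emptyset$ otherwise. Then $Q\cup X_Q$ always lies in a member other than $F$. Also $\Pr\{x\in X_Q\}=p_x-1/|\LL|$ for $x\in F\setminus Q$, so for large $d$,
\[\sum_{x\in F}\chi\bigl(D\Pr\{x\in X_Q\}\bigr)\le\frac sD+\frac{|F|}M+m\le cD .\]
Declare the pair $(F,Q)$ {\em good}, remove $F$ from $\LL$, and repeat until $|\LL|<MD$. Do this separately for every $Q$.

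At most $MDt^m=o(nD^m)$ pairs $(F,Q)$ with $Q\subseteq F$ are not good. At most $t^\ell=o(nD^\ell)$ of the $\ell$-sets lie in exactly one member of $\F'$. By averaging, some $F\in\F'$ is in $o(D^m)$ pairs that are not good and has $o(D^\ell)$ subsets of size $\ell$ lying in no other member.

Apply Lemma \ref{lem:cover} with $V=F$, taking for $\HH$ the subsets of $F$ that lie in another member of $\F'$. It shows that $F$ is covered by $(1+o(1))D<(1-\eps/2)d$ other members, a contradiction.
\end{proof}

\subsection{Optimal $\cup_{\le s}$ $d$-cover free families}\label{sec:pos}

The Kautz--Singleton family has many pairwise disjoint members, for instance the graphs of the constants. We will show that keeping a vanishing random fraction of its members destroys every subfamily of size $d$ whose union is substantially larger than average.

We need to estimate whether a point is uncovered after seeing only a small sample of the covering sets. The following is the Poisson-smoothed Good--Toulmin estimator of \cite{osw}. We include the short calculation.

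\begin{lemma}\label{lem:est}
For $0<\theta<1$ and $r>0$ there is a function $\psi$ on the nonnegative integers, with $|\psi|\le e^{r/\theta}$, such that for every integer $h\ge0$,
\[\bigl|\E\,\psi(\mathrm{Bin}(h,\theta))-\mathbf 1_{h=0}\bigr|\le e^{-r/2}.\]
\end{lemma}

\begin{proof}
Let $Z$ be Poisson with mean $r$, and put $\psi(i)=(1-1/\theta)^i\Pr\{Z\ge i\}$. Then $\psi(0)=1$ and $|\psi(i)|\le\E\theta^{-Z}\le e^{r/\theta}$. For $h\ge1$,
\[\E\,\psi(\mathrm{Bin}(h,\theta))=(1-\theta)^h\,\E\sum_{i\le Z}(-1)^i\binom hi=(1-\theta)^h\,\E\left[(-1)^Z\binom{h-1}Z\right].\]
The last expectation equals $e^{-r}L_{h-1}(r)$, where $L_j(r)=\sum_i\binom ji(-r)^i/i!$ is the Laguerre polynomial. The claim follows from the classical bound $|L_j(r)|\le e^{r/2}$ for $r\ge0$ \cite[(7.21.3)]{sz}.
\end{proof}

We also use Freedman's inequality \cite{fr}. If a martingale has increments of absolute value at most $B$, and their conditional variances sum to at most $v$, then its final value differs from its initial value by more than $\Delta$ with probability at most $2\exp(-\Delta^2/(2v+2B\Delta))$.

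\begin{theorem}\label{thm:sparse}
Fix $\ell$, and let $d\to\infty$ and $w=\Theta(d)$. Let $\A$ be a family of at most $w^{O(1)}$ subsets of $[t]$ of size $w$, any two of which share at most $\ell$ points. Retain each member independently with probability $\rho=o(1)$. Then, with probability $1-o(1)$, any $d$ retained members have a union of size at most
\[t(1-e^{-dw/t})+o(dw).\]
\end{theorem}

\begin{proof}
Fix $0<\eps<1$. Call a subfamily $\Sc\subseteq\A$ of size $d$ {\em wide} if its union has at least $t(1-e^{-dw/t})+\eps dw$ points. It suffices to show that, with probability $1-o(1)$, no wide subfamily is entirely retained.

Put $r=2\ln(20/\eps)$ and $\theta=4r/\ln w$. The function $\psi$ of Lemma \ref{lem:est} then satisfies $|\psi|\le w^{1/4}$. For $\KK\subseteq\A$, define the {\em score} of $F\in\A$ by
\[\hat g_\KK(F)=\sum_{x\in F}\psi\bigl(|\{F'\in\KK\setminus\{F\}:x\in F'\}|\bigr).\]
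The {\em container} of $\KK$ consists of the $\lceil4d/\eps\rceil$ members of $\A$ with the highest scores, with ties broken in a fixed order, or of all of $\A$ if it has fewer members. We will prove the following.

\medskip\noindent{\em Claim. For large $d$ and every wide $\Sc$, there is $\KK\subseteq\A$ with $|\KK|\le2\theta d$ whose container includes at least $\eps d/2$ members of $\Sc$.}

\medskip
There are at most $(|\A|+1)^{2\theta d}=e^{O(d)}$ choices of such a $\KK$. A given container has $\eps d/2$ or more retained members with probability at most $2^{\lceil4d/\eps\rceil}\rho^{\eps d/2}$. As $\rho\to0$, the theorem follows from the claim by a union bound.

To prove the claim, we interpolate between $\Sc$ and a Poisson sample. Let $h_x$ be the number of members of $\Sc$ containing $x$. For a probability vector $z$ on $\A$ write $z(x)=\sum_{F\ni x}z_F$. For $0\le u\le1$, with $0^0=1$, put
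\[G(u,z)=\sum_{x\in[t]}\Bigl(1-(1-u)^{h_x}e^{-(1-u)d\,z(x)}\Bigr),\qquad\Phi(u)=\max_zG(u,z).\]
Since $\sum_xz(x)=w$, concavity gives $\Phi(0)\le t(1-e^{-dw/t})$. On the other hand, $\Phi(1)$ is the size of the union of $\Sc$. The function $\Phi$ is Lipschitz, so there is $u\in(0,1)$ at which it is differentiable and $\Phi'(u)\ge\eps dw$. Fix this $u$ and a maximizing $z$. As $G(\cdot,z)\le\Phi$ with equality at $u$, we have $\partial_uG(u,z)=\Phi'(u)$.

Put
\[g(F)=\sum_{x\in F}(1-u)^{h_x}e^{-(1-u)d\,z(x)},\qquad M=\max_{F\in\A}g(F).\]
We have $\partial G/\partial z_F=(1-u)d\,g(F)$. The optimality of $z$ therefore implies $g(F)=M$ whenever $z_F>0$. Consequently
\begin{equation}\label{eq:slope}
\eps dw\le\partial_uG(u,z)=\sum_{F\in\Sc}\frac{g(F)}{1-u}-d\sum_{F\in\A}z_Fg(F)=\sum_{F\in\Sc}\frac{g(F)}{1-u}-dM .
\end{equation}

Define $p_F$ by $1-p_F=(1-u)^{\mathbf 1_{F\in\Sc}}e^{-(1-u)dz_F}$. Then $\sum_Fp_F\le ud+(1-u)d=d$. Select each $F\in\A$ independently with probability $p_F$. The expected number of points of $F$ that lie in no other selected member is
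\[g^*(F)=g(F)/(1-p_F)\le w.\]
We record two properties of $g^*$.
\begin{itemize}
\item[(A)] At least $\eps d/2$ members of $\Sc$ have $g^*(F)\ge M+\eps w/2$. Indeed, by (\ref{eq:slope}) the average of $g^*-M$ over $\Sc$ is at least $\eps w$, and $g^*-M\le w$.
\item[(B)] At most $4d/\eps$ members of $\A$ have $g^*(F)>M+\eps w/4$. Indeed, $g^*(F)=g(F)+p_Fg^*(F)\le M+p_Fw$, so each of them has $p_F>\eps/4$.
\end{itemize}

Form $\KK$ by keeping each selected member independently with probability $\theta$. By Lemma \ref{lem:est}, $|\E\hat g_\KK(F)-g^*(F)|\le\eps w/20$ for all $F\in\A$.

The events $F'\in\KK$ are independent and have probabilities $\theta p_{F'}$. Changing one of them changes $\hat g_\KK(F)$ by at most $B=2\ell w^{1/4}$, since two members share at most $\ell$ points. Exposing them one at a time gives a martingale with increments at most $B$ and total conditional variance at most $B^2d=O(w^{3/2})$. By Freedman's inequality, $\hat g_\KK(F)$ differs from its mean by more than $\eps w/20$ with probability $e^{-\Omega(\sqrt w)}$. By Markov's inequality, $|\KK|\le2\theta d$ with probability at least $1/2$. Since $|\A|\le w^{O(1)}$, some $\KK$ of size at most $2\theta d$ satisfies
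\[|\hat g_\KK(F)-g^*(F)|\le\eps w/10\qquad\mbox{for all }F\in\A.\]
By (B), at most $4d/\eps$ members have score greater than $M+3\eps w/8$, so all of these are in the container of $\KK$. By (A), they include at least $\eps d/2$ members of $\Sc$. This proves the claim.
\end{proof}

\begin{corollary}\label{cor:upper}
Fix $\ell\ge2$. If $d\to\infty$ and $n\ll d^{\ell+1}$, there is a $\cup_{\le s}$ $d$-cover free family of size $n$ on $(\ell^2+o(1))d^2$ points with $s=(c_\ell+o(1))d^2$.
\end{corollary}

\begin{proof}
Let $q$ be the least prime greater than $\ell d$. By the prime number theorem, $q=(\ell+o(1))d$. Apply Theorem \ref{thm:sparse} to the $d$-cover free family $\A(q,q)$ with $\rho=\max\{2n/q^{\ell+1},1/q\}$. With probability $1-o(1)$, at least $\max\{n,d\}$ members are retained, and any $d$ of them cover at most $q^2(1-e^{-d/q})+o(d^2)=(c_\ell+o(1))d^2$ points. Keep any $n$ of the retained members.
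\end{proof}

\subsection{The minimum number of positive responses}\label{sec:main}

The bounds of the last two subsections give our main result.

\begin{theorem}\label{thm:main}
Fix an integer $\ell\ge2$ and $0<\delta<1$. Let $d\to\infty$, and suppose that
\[t\ge(1+\delta)\ell^2d^2\qquad\mbox{and}\qquad\left(\frac td\right)^\ell\ll n\le\left(\frac{(1-\delta)t}{\ell d}\right)^{\ell+1}.\]
Then $(c_\ell-o(1))d^2\le\y(d,n,t)\le\ell d^2+d$. Moreover,
\[\y(d,n,t)=\begin{cases}(c_\ell+o(1))d^2&\mbox{if }n\ll d^{\ell+1},\\ (\ell+o(1))d^2&\mbox{if }n\gg d(t/d)^\ell.\end{cases}\]
\end{theorem}

\begin{proof}
The lower bounds follow from (\ref{eq:impl}) and Theorem \ref{thm:lower}, applied with $d-1$ in place of $d$.

For the general upper bound, let $w=\ell d+1$ and let $q$ be the largest prime not exceeding $t/w$. Then $q=(1-o(1))t/(\ell d)$, so $q\ge w$ and $q^{\ell+1}\ge n$ for large $d$. Any $n$ members of $\A(q,w)$ give $\y(d,n,t)\le dw$. For $n\ll d^{\ell+1}$ we use Corollary \ref{cor:upper} instead.
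\end{proof}

The first case applies in particular when the number of tests is close to its optimal order.

\begin{corollary}
Fix a non-integer $\alpha>2$ and $\delta>0$, and put $\ell=\lfloor\alpha\rfloor$. If $d\to\infty$, $n=d^{\alpha+o(1)}$ and $(1+\delta)\ell^2d^2\le t\le d^{2+o(1)}$, then
\[\y(d,n,t)=\bigl(\ell^2(1-e^{-1/\ell})+o(1)\bigr)d^2 .\]
\end{corollary}

\subsection{An explicit construction with more tests}\label{sec:explicit}

When $t$ is a higher power of $d$, one can still force the defectives to share pools by adding a small set of tests that every element uses heavily. The construction below is a polynomial remainder code \cite{stone} with moduli of two degrees. It shows that the second case of Theorem \ref{thm:main} fails if we only assume $n=\Omega(d(t/d)^\ell)$.

\begin{theorem}
Fix integers $\ell,\beta\ge2$. As $d\to\infty$, there are explicit $\cup_{\le s}$ $d$-cover free families with
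\[t=\Theta(d^{\beta+1}),\qquad n=\Theta\bigl(d(t/d)^\ell\bigr),\qquad s=\Bigl(\ell-\frac1{4\beta^2}+o(1)\Bigr)d^2 .\]
\end{theorem}

\begin{proof}
Take a prime $q=(1+o(1))d/(2\beta)$ and put $k=\lfloor\ell d-q/\beta\rfloor+1$. As moduli take all $q$ monic linear polynomials over $\mathbb F_q$ and $k$ monic irreducible polynomials of degree $\beta$. There are $(1+o(1))q^\beta/\beta\gg k$ of the latter to choose from. To each polynomial $f$ of degree at most $\ell\beta$ assign the set of pairs $(P,f\bmod P)$, where $P$ runs over the moduli. Then $n=q^{\ell\beta+1}$ and $t=q^2+kq^\beta$, which have the stated orders.

Two distinct polynomials agree on moduli of total degree at most $\ell\beta$. The total degree of all moduli is $q+\beta k>\ell\beta d$, so the family is $d$-cover free. The linear moduli account for only $q^2$ points. Hence any $d$ members cover at most
\[q^2+dk=\Bigl(\frac1{4\beta^2}+\ell-\frac1{2\beta^2}+o(1)\Bigr)d^2\]
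points, as required.
\end{proof}

\end{document}
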